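# The Row Norm Determines the Worst-Case Sparsity of Diversity Minimizers With Multiple Measurement Vectors

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jointly sparse solutions of $m$ linear equations with $L$ measurement vectors are often sought by minimizing the sum of the $p$th powers of the $\ell_q$ norms of the rows. We ask how many nonzero rows a minimizer can have, in the worst case over all real dictionaries, all data, and all $L$, for fixed $0<p<1$. For $2\le q<\infty$, the number is of order $m$. For $1\le q<2$, we show that for global minimizers it has exact order $m^{\kappa}\log m$, where $\kappa=(1/p-1/2)/(1/p-1/q)>1$. Local minimizers obey a different law. For them, the number is of order $m^2$ throughout $4/3\le q<2$, and it is unbounded for $q=1$ and $m\ge2$. For $1<q<4/3$, its order lies between $m^{q'/2}$ and $m^{\lceil q'/2\rceil}$, where $q'=q/(q-1)$. We also find the dependence on $L$ for global minimizers, up to logarithmic factors.**

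## I. Introduction

Minimization of a concave diversity measure is a standard way to select a few columns from an overcomplete dictionary. With one measurement vector, the approach has an unconditional guarantee. For $0<p<1$, a local minimizer of $\sum_i|x_i|^p$ subject to $m$ linear equations has at most $m$ nonzero entries, whether or not the data came from a sparse source [2]. The same holds for the regularized problem [3].

Cotter, Rao, Engan, and Kreutz-Delgado [1] extended the approach to multiple measurement vectors (MMV). They introduced a family $J^{(p,q)}$ of measures, in which $p$ controls the concavity and $q$ selects the norm applied to each row. For reasons of tractability, they then fixed $q=2$ and derived the M-FOCUSS algorithm. Later studies of these measures have mostly concerned the recovery of a source that is known to be sparse [4]–[8]. In that setting, some of the basic guarantees do not depend on the row norm at all [4].

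Less is known about the unconditional question. A linear dependence argument bounds the number of nonzero rows by $mL$, where $L$ is the number of measurement vectors. The closest earlier result known to us is due to Shenouda *et al.* [9]. They treat the convex case $p=1$, $q=2$, and use Carathéodory's theorem to obtain a solution with at most $\operatorname{rank}(A)\operatorname{rank}(B)$ nonzero rows, where $A$ is the dictionary and $B$ the data. We know of no earlier bound independent of $L$ for $q\ne2$ and $p<1$.

In this paper, we ask what the second parameter of $J^{(p,q)}$ does to this guarantee. Table I gives the answer. Any decrease of $q$ below 2 destroys the linear bound, and it does so differently for global and local minimizers. For example, with the value $p=0.8$ used in [1], the worst-case order for global minimizers rises from $m$ at $q=2$ to $m^{9/7}\log m$ at $q=3/2$ and to $m^3\log m$ at $q=1$. For local minimizers, it jumps from $m$ to $m^2$ as soon as $q<2$.

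**TABLE I.** Order in $m$ of the largest number of nonzero rows (real data, fixed $0<p<1$, $m\ge 2$, $L$ unrestricted)

| Row norm | Global minimizers | Local minimizers |
|---|---|---|
| $q=1$ | $m^\kappa\log m$ | unbounded |
| $1<q<4/3$ | $m^\kappa\log m$ | between $m^{q'/2}$ and $m^{\lceil q'/2\rceil}$ |
| $4/3\le q<2$ | $m^\kappa\log m$ | $m^2$ |
| $2\le q<\infty$ | $m$ | $m$ |

Several of our tools come from other areas. Doubling or deleting terms at random is a classical device for embedding subspaces of $L_1$ in low dimension [10]. The exponent $q'/2$ is familiar from the embedding of subspaces of $L_{q'}$ [11]. We also use maximum-volume subsets [12] and the projection of a Gaussian vector onto a convex body, as in discrepancy theory [13].

Section II formulates the problem. Section III treats global minimizers, and Section IV treats local minimizers. Section V concludes, and the Appendix constructs a dictionary needed in Section III.

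## II. Problem Formulation

*Noiseless Model:* Let $A=[a_1,\dots,a_n]\in\mathbb R^{m\times n}$ and $B\in\mathbb R^{m\times L}$. Denote the rows of $X\in\mathbb R^{n\times L}$ by $x_j$ and its entries by $x_{jl}$. We consider

$$\text{minimize}\quad J(X)=J^{(p,q)}(X)=\sum_{j=1}^n\|x_j\|_q^p\quad\text{subject to}\quad AX=B,\tag{1}$$

where $0<p<1$ and $1\le q<\infty$. As in [1], the *diversity* of $X$ is its number of nonzero rows.

*Measures of Worst-Case Sparsity:* Let $D_{\rm glob}(m,L)$ be the supremum of the diversity of a global minimizer of (1), over all $n$, $A$, and $B$. Let $D_{\rm glob}(m)$ be its supremum over $L$. Define $D_{\rm loc}(m)$ in the same way for local minimizers. Taking $A=[I,0]$ gives

$$m\le D_{\rm glob}(m)\le D_{\rm loc}(m).$$

A local minimizer has diversity at most $mL$. Otherwise, the matrices $a_jx_j$ of its nonzero rows are linearly dependent. This gives a feasible line that only rescales rows, and $J$ is strictly concave along that line near the minimizer.

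*Measurement Noise:* A local or global minimizer $\hat X$ of $\|AX-B\|_F^2+\gamma J(X)$, $\gamma>0$, is a minimizer of the same kind for (1) with data $A\hat X$. All our upper bounds therefore hold for the regularized problem, for every $\gamma$.

*Notation:* We write $R_j$ for the norm of row $j$ and $|\cdot|$ for the Euclidean norm. We set $q'=q/(q-1)$, with $q'=\infty$ when $q=1$. The positive constants $c$ and $C$ may change from line to line and depend only on $p$ and $q$, unless stated otherwise. For $1\le q<2$, put

$$\omega=\frac1p-\frac1q,\qquad \kappa=\frac{1/p-1/2}{\omega}.$$

Direct calculation gives

$$\kappa>1,\qquad \omega>\frac1{q'},\qquad \frac{\kappa}{q'}<\frac12.\tag{2}$$

## III. Diversity of Global Minimizers

**Theorem 1:** *Let $0<p<1$ and $1\le q<2$. For all $m\ge2$,*

$$c\,m^\kappa\log m\le D_{\rm glob}(m)\le C\,m^\kappa\log m.$$

*For large $m$, there is an instance in which every global minimizer has diversity at least $c\,m^\kappa\log m$.*

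That instance has many more measurement vectors than equations. The next theorem shows that the effect is already present in the usual regime $L<m$.

**Theorem 2:** *Let $0<p<1$ and $1\le q<2$. For large $m$ and $1\le L\le c(m/\log m)^\kappa$,*

$$c\,\frac{mL^{1-1/\kappa}}{\log m}\le D_{\rm glob}(m,L)\le C\,mL^{1-1/\kappa}\log m.$$

### A. Upper Bound for an Arbitrary Row Norm

A norm has *type $s\in[1,2]$ with constant $T\ge1$* if

$$\mathbb E\Big\|\sum_i\varepsilon_iy_i\Big\|^s\le T^s\sum_i\|y_i\|^s$$

for all finite families $(y_i)$, where the $\varepsilon_i$ are independent uniform signs.

**Lemma 1:** *Suppose that the row norm in (1) is replaced by a norm of type $s$ with constant $T$. Put $\beta=(1/p-1/s)^{-1}$ and $\kappa_s=\beta(1/p-1/2)$. Then every global minimizer has diversity at most*

$$C\,T^\beta m^{\kappa_s}\log(2mT),$$

*where $C$ depends only on $p$ and $s$.*

*Proof:* Delete the zero rows and the corresponding columns of $A$. Let $r\ge2$ rows remain. After restricting to the span of the $a_j$ and changing coordinates, we may assume that $\sum_ja_ja_j^T=I$. We sort the rows by size, assign an effective dimension to each size, and bound the number of rows of that size in terms of this dimension.

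*1) Effective dimensions.* For each integer power $t$ of 2, let

$$I_t=\{i:t\le R_i<2t\},\qquad N_t=\sum_{j:R_j\ge t}(R_j/t)^{2-2p}a_ja_j^T.$$

Put $\Theta=C_1r^{2+1/p}$, where $C_1$ is a large constant. Let $V_t$ be the span of the eigenvectors of $N_t$ with eigenvalues in $[\Theta^{-2},\Theta^2]$, and let $d_t=\dim V_t$. Since $N_{t/2}\succeq4^{1-p}N_t$, each ordered eigenvalue lies in this interval for at most $C\log\Theta$ values of $t$. Hence

$$\sum_td_t\le Cm\log r.\tag{3}$$

Fix $t$, and put $\phi_j=\max\{1,(R_j/t)^{1-p}\}$. For $i\in I_t$, write $a_i=a_i^0+a_i^-+a_i^+$. Here $a_i^0\in V_t$, and $a_i^-$ and $a_i^+$ are the components belonging to the smaller and the larger eigenvalues.

From $a_ia_i^T\preceq N_t$, we get $|a_i^-|\le1/\Theta$. Thus the coefficients in $a_i^-=\sum_j\langle a_j,a_i^-\rangle a_j$ are at most $1/\Theta$ in magnitude. Next, with $w=N_t^\dagger a_i^+$,

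$$a_i^+=\sum_{j:R_j\ge t}\phi_j\big(\phi_j\langle a_j,w\rangle\big)a_j,\qquad \sum_{j:R_j\ge t}\phi_j^2\langle a_j,w\rangle^2=w^TN_tw\le\Theta^{-2},$$

where we used $|a_i|\le1$. Together, these give

$$a_i-a_i^0=\sum_j\phi_j\alpha_{ji}a_j,\qquad|\alpha_{ji}|\le2/\Theta.\tag{4}$$

*2) A small spanning subset.* Write $d=d_t$ and $r_t=|I_t|$, and suppose that $r_t>4d$. We claim that some $S\subset I_t$ of size $2d$ satisfies

$$a_i^0=\sum_{j\in S}\zeta_{ji}a_j^0,\qquad\sum_{j\in S}\zeta_{ji}^2\le1,\qquad i\in I_t\setminus S.\tag{5}$$

This is trivial if all the $a_i^0$ vanish. Otherwise, work in their span, and choose $S$ to maximize the determinant of $M=\sum_{j\in S}a_j^0(a_j^0)^T$. The least squared norm of a coefficient vector in (5) is $\tau=(a_i^0)^TM^{-1}a_i^0$.

Adding $i$ to $S$ multiplies the determinant by $1+\tau$. The leverages of the resulting $2d+1$ vectors sum to at most $d$, so one of them is below $1/2$. Deleting that vector multiplies the determinant by more than $1/2$. Maximality gives $\tau<1$, as claimed.

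By (4) and (5), for $i\in I_t\setminus S$,

$$a_i=\sum_{j\in S}\zeta_{ji}a_j+\sum_j\phi_j\alpha'_{ji}a_j,\qquad|\alpha'_{ji}|\le4r/\Theta.\tag{6}$$

*3) A random competitor.* Draw signs $\varepsilon_i$ for $i\in I_t\setminus S$, and modify $X$ in three stages. By (6), the final matrix is feasible.

First, replace $x_i$ by $(1+\varepsilon_i)x_i$ for each $i\in I_t\setminus S$. With $c_p=1-2^{p-1}$, the expected cost falls by at least $c_pt^pr_t/2$.

Second, subtract $\sum_i\varepsilon_i\zeta_{ji}x_i$ from row $j$, for each $j\in S$. By subadditivity of $\|\cdot\|^p$, the type inequality, and Hölder's inequality, the expected cost rises by at most

$$(2tT)^p\sum_{j\in S}\Big(\sum_i|\zeta_{ji}|^s\Big)^{p/s}\le(2tT)^p(2d)^{1-p/2}r_t^{p/s}.$$

Here we used $\sum_{j\in S}|\zeta_{ji}|^s\le(2d)^{1-s/2}$.

Third, subtract $\phi_j\sum_i\varepsilon_i\alpha'_{ji}x_i$ from every row $j$. This vector has norm at most $\phi_j\delta t$, where $\delta=8r^2/\Theta\le1$. If $R_j<2t$, then $\phi_j\le2$, and the cost rises by at most $(2\delta t)^p$. If $R_j\ge2t$, the row has not been changed so far, and by concavity its cost rises by at most $pR_j^{p-1}\phi_j\delta t=p\delta t^p$. The total for this stage is at most $r(2\delta)^pt^p$, which is below $c_pt^p/4$ when $C_1$ is large.

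Since $X$ is a global minimizer,

$$c_pr_t/4\le(2T)^p(2d)^{1-p/2}r_t^{p/s}.$$

Thus $r_t\le CT^\beta d_t^{\kappa_s}$. Because $\kappa_s\ge1$, this also holds when $r_t\le4d_t$. Summing over $t$ and using (3) gives $r\le CT^\beta m^{\kappa_s}\log r$, which implies the lemma. □

For $1\le q\le2$, the $\ell_q$ norm has type $q$ with constant 1, since in each coordinate

$$\mathbb E\Big|\sum_i\varepsilon_iy_{il}\Big|^q\le\Big(\sum_iy_{il}^2\Big)^{q/2}\le\sum_i|y_{il}|^q.$$

This proves the upper bound in Theorem 1. On $\mathbb R^L$, comparison with the Euclidean norm shows that $\ell_q$ also has type 2 with constant $L^{1/q-1/2}$. In that case $T^\beta=L^{1-1/\kappa}$, which proves the upper bound in Theorem 2.

Every norm has type 1 with constant 1. Consequently, no row norm has a worse order of growth for global minimizers than $\ell_1$.

### B. Two Lemmas for the Lower Bound

We use data of the form $B=A\operatorname{diag}(\rho_1,\dots,\rho_n)$, with $\rho_i>0$ and $L=n$. To *reset* column $i$ of a feasible $X$ is to replace it by $\rho_ie_i$. This preserves feasibility. Define

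$$c_i=\sum_{j\ne i,\;R_j>0}R_j^{p-q}|x_{ji}|^q.$$

Call $i$ *$\theta$-rigid* if every representation $a_i=\sum_{j\ne i,\,R_j>0}z_ja_j$ satisfies

$$\sum_jR_j^{p-q}|z_j|^q\ge(q/p)\,\theta^{p-q}.\tag{7}$$

For $\theta=0$, this means that there is no such representation.

**Lemma 2:** *Suppose that resetting column $i$ does not decrease $J$. Then $|x_{ii}|\le\rho_i$ and $c_i\le(q/p)\rho_i^p$. If, in addition, $i$ is $\theta$-rigid and $\rho_i>\theta$, then $x_{ii}\ne0$ and $c_i\le(q/p)\theta\rho_i^{p-1}$.*

*Proof:* By concavity of $u\mapsto u^{p/q}$, the reset lowers the total cost of the rows $j\ne i$ by at least $(p/q)c_i$. If $|x_{ii}|>\rho_i$, it also lowers the cost of row $i$, which is impossible.

Hence $x_{ii}=(1-\eta)\rho_i$ with $0\le\eta\le2$. Again by concavity, the cost of row $i$ rises by at most $\rho_i^p(1-|1-\eta|^p)$. It follows that

$$c_i\le(q/p)\rho_i^p\min\{1,\eta\}.\tag{8}$$

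Now let $i$ be $\theta$-rigid, with $\rho_i>\theta$. If $\eta>0$, the coefficients $z_j=x_{ji}/(\eta\rho_i)$, $j\ne i$, represent $a_i$. Then (7) and (8) give

$$\eta^{q-1}\le(\theta/\rho_i)^{q-p}.$$

This is impossible for $q=1$, and it implies $\eta\le\theta/\rho_i$ for $q>1$. In every case, $\eta\le\theta/\rho_i<1$. The remaining claims follow from this and (8). □

The second lemma provides a dictionary in which almost every column is expensive to represent, even when any $m/10$ columns may be used free of charge. Its proof is in the Appendix.

**Lemma 3:** *Fix $\epsilon>0$ and $D>1$. Let $m$ be large, $n_1=\lceil m^{1+\epsilon}\rceil$, and $n_1\le n\le m^D$. There is a matrix $A\in\mathbb R^{m\times n}$ of rank $m$ with the following property. For every ordering $j_1,\dots,j_n$ of its columns, all but at most $5n_1$ indices $i$ satisfy*

$$a_i=\sum_jz_ja_j,\quad z_i=0\quad\Longrightarrow\quad\sum_{k>m/10}\sqrt{\log(20k/m)}\;|z_{j_k}|\ge c\sqrt m,\tag{9}$$

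*where $c>0$ depends only on $\epsilon$ and $D$.*

### C. Lower Bound in Theorem 1

Since $D_{\rm glob}(m)\ge m$, it suffices to consider large $m$. Put

$$n_0=\lfloor c_0m^\kappa\rfloor,\qquad G=\lfloor\log_2m\rfloor,\qquad n=Gn_0,$$

where $c_0$ is a small constant. The constants $C$ below do not depend on $c_0$.

Take $A$ from Lemma 3, with $\epsilon=(\kappa-1)/2$ and $D=\kappa+1$. Let the $\rho_i$ take each of the values $1,2^{-1},\dots,2^{-(G-1)}$ exactly $n_0$ times, and let $B=A\operatorname{diag}(\rho_i)$.

Let $X$ be any global minimizer, and order its rows so that $R_{j_1}\ge R_{j_2}\ge\cdots$. Call $i$ *regular* if it satisfies (9) for this ordering. Let $\theta\ge0$ be the least number for which all regular indices are $\theta$-rigid, and put $\Omega=\sum_ic_i$. We bound $\Omega$ in terms of $\theta$, and then $\theta$ in terms of $\Omega$.

Lemma 2 applies to every column. Summing two geometric series gives

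$$\Omega\le Cn_1+Cn_0\sum_{g\ge0}2^{-gp}\min\{1,2^g\theta\}\le C(n_1+n_0\theta^p).\tag{10}$$

For the other direction, recall that $|x_{jj}|\le1$. If $R_j\ge2$, then $\sum_{i\ne j}|x_{ji}|^q\ge R_j^q/2$. Hence $\sum_{R_j\ge2}R_j^p\le2\Omega$, and so

$$R_{j_k}^{1-p/q}\le2+(2\Omega/k)^\omega.$$

Let $W$ be the $\ell_{q'}$ norm of the sequence $\sqrt{\log(20k/m)}\,R_{j_k}^{1-p/q}$, $m/10<k\le n$. Since $\omega>1/q'$,

$$W\le C\sqrt{\log m}\;n^{1/q'}+Cm^{1/q'}(\Omega/m)^\omega.$$

By (9) and Hölder's inequality, the left side of (7) is at least $(c\sqrt m/W)^q$ for every regular $i$. The definition of $\theta$ therefore gives $\theta^{1-p/q}\le CW/\sqrt m$.

Now $1-p/q=p\omega$ and $1/q'-1/2-\omega=-\kappa\omega$. Using also the last inequality in (2), we obtain

$$\theta^p\le C\big(m^{-\delta}+\Omega/m^\kappa\big)\tag{11}$$

for some $\delta=\delta(p,q)>0$. Substituting (10) into (11) gives

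$$\theta^p\le C\big(m^{-\delta}+m^{-\epsilon}+c_0\theta^p\big).$$

Choose $c_0$ so that $Cc_0\le1/2$. For large $m$, it follows that $\theta\le m^{-\delta'}$, where $\delta'=\delta'(p,q)\in(0,1)$.

At least $c\log m$ of the $G$ amplitude levels thus exceed $\theta$. By Lemma 2, every regular index at those levels belongs to a nonzero row. The diversity of $X$ is therefore at least

$$c\,n_0\log m-5n_1\ge c'm^\kappa\log m.\qquad\square$$

The logarithm in Theorem 1 counts amplitude levels. By the proof of Lemma 1, each level holds at most $Cm^\kappa$ rows, and the construction fills a constant fraction of that capacity at logarithmically many levels at once.

### D. Lower Bound in Theorem 2

Let $n=\lceil m^\kappa\rceil$ and $h=\lfloor cm/\log m\rfloor$. With high probability, a Gaussian $m\times n$ matrix $A$ has the null space property

$$|y_U|\le\|y_{U^c}\|_1/\sqrt h\qquad\text{whenever }Ay=0\text{ and }|U|\le2h.\tag{12}$$

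This is a standard consequence of restricted isometry [14, Theorems 6.13 and 9.2]. Fix such a matrix.

Put $b=\lfloor c_1hL^{-1/\kappa}\rfloor$ and $K=Lb$, where $c_1$ is small. The assumption on $L$ ensures that $1\le b\le h$ and $K\le n$. Choose disjoint index sets $S_1,\dots,S_L$ of size $b$. Let column $l$ of $X_0$ be the indicator of $S_l$, and set $B=AX_0$.

A global minimizer $X$ satisfies $J(X)\le J(X_0)=K$. Its $k$th largest row norm is therefore at most $(K/k)^{1/p}$.

Suppose that $X$ vanishes on at least half of the $K$ rows in $\bigcup_lS_l$. Then at least $L/4$ of the sets $S_l$ contain at least $b/4$ zero rows. The quantities $\sum_{R_j>0}R_j^{p-q}|x_{jl}|^q$ sum over $l$ to $J(X)\le Lb$. One of these sets therefore has its quantity at most $4b$. Fix that $l$.

Apply (12) to column $l$ of $X-X_0$, with $U$ the union of $S_l$ and the $h$ largest rows. Hölder's inequality and $\omega>1/q'$ give

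$$\tfrac12\sqrt{bh}\le\sum_{j\notin U}|x_{jl}|\le(4b)^{1/q}\big\|\big((K/k)^\omega\big)_{k>h}\big\|_{q'}\le Cb^{1/q}h^{1/q'}(K/h)^\omega.$$

Since $K=Lb$, this rearranges to $h/b\le CL^{1/\kappa}$, which is false when $c_1$ is small. Hence $X$ has more than $K/2\ge c\,hL^{1-1/\kappa}$ nonzero rows. □

## IV. Diversity of Local Minimizers

**Theorem 3:** *Let $0<p<1$ and $m\ge2$.*

*(a) For $1<q<\infty$ and $d=\lceil q'/2\rceil$,*

$$D_{\rm loc}(m)\le\frac{q-p}{1-p}\binom{m+d-1}{d}.$$

*(b) For $1\le q<2$, there is a strict local minimizer of diversity $\lfloor(m+1)^2/4\rfloor$ with $L=\lceil m/2\rceil$.*

*(c) For $1<q<2$, $D_{\rm loc}(m)\ge c\,m^{q'/2}$.*

*(d) For $q=1$, $D_{\rm loc}(m)=\infty$.*

We have $d=1$ for $q\ge2$ and $d=2$ for $4/3\le q<2$. The theorem thus gives the exact order for all $q\ge4/3$, and also whenever $q'$ is an even integer.

### A. Upper Bound

For a subspace $\mathcal W\subset\mathbb R^r$, the *leverage* of index $i$ is the $i$th diagonal entry of the orthogonal projector onto $\mathcal W$. It equals $\max\{w_i^2:w\in\mathcal W,\ |w|\le1\}$, so it increases with $\mathcal W$. The leverages sum to $\dim\mathcal W$. The leverages of a family of column vectors are those of the row space of the matrix that they form.

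**Lemma 4:** *Let $b_1,\dots,b_r$ be vectors, and let $t_1,\dots,t_r\ge0$. For $\alpha>0$, let $h_i(\alpha)$ be the leverages of the vectors $t_i^{\alpha/2}b_i$. Then $\sum_it_ih_i(\alpha)$ is nondecreasing in $\alpha$.*

*Proof:* Discard the indices with $t_i=0$, and work in the span of the remaining $b_i$. Then

$$h_i=t_i^\alpha b_i^T\Big(\sum_jt_j^\alpha b_jb_j^T\Big)^{-1}b_i.$$

Let $Q$ be the corresponding projector. Differentiation, together with $h_i=\sum_jQ_{ij}^2$, gives $h_i'=\sum_jQ_{ij}^2(\log t_i-\log t_j)$. Hence

$$\sum_it_ih_i'=\tfrac12\sum_{i,j}Q_{ij}^2(t_i-t_j)(\log t_i-\log t_j)\ge0.\qquad\square$$

*Proof of Theorem 3(a):* Keep only the $r$ nonzero rows of a local minimizer. Put $u_i=x_i/R_i$ and $b_i=R_i^{1-p/2}a_i$. Perturb row $i$ in the direction $R_i^{1-p/2}z_i$, which is feasible when $\sum_ib_iz_i=0$. The second-order necessary condition is

$$(q-1)\sum_{i,l}|u_{il}|^{q-2}z_{il}^2\ \ge\ (q-p)\sum_i\Big(\sum_l|u_{il}|^{q-1}\operatorname{sgn}(u_{il})z_{il}\Big)^2.\tag{13}$$

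For $q\ge2$, this holds for all feasible directions. For $q<2$, it holds for those that vanish wherever $u_{il}=0$, with the sums restricted to the nonzero entries.

*Case $q\ge2$.* Let $P$ be the orthogonal projector onto the null space of $[b_1,\dots,b_r]$. Fix $i$, and take $z_j=P_{ji}u_i$ for all $j$. By Hölder's inequality, $\sum_l|u_{jl}|^{q-2}u_{il}^2\le1$. Keeping only term $i$ on the right of (13), we obtain

$$(q-1)P_{ii}\ge(q-p)P_{ii}^2.$$

Thus $1-P_{ii}\ge(1-p)/(q-p)$. These numbers sum to at most $m$, which proves the claim.

*Case $1<q<2$.* Put $t_{il}=|u_{il}|^q$, so that $\sum_lt_{il}=1$, and put $\alpha=1-2/q'$. For each $l$, let $P_l$ project onto the null space of the matrix with columns $t_{jl}^{\alpha/2}b_j$. Let $h_{il}=1-(P_l)_{ii}$ be the leverages of these columns.

Fix $i$, and take

$$z_{jl}=t_{jl}^{\alpha/2}(P_l)_{ji}\,t_{il}^{1/2}\operatorname{sgn}(u_{il}).$$

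This direction is feasible and vanishes where required. Note that $t_{jl}^{\alpha}=|u_{jl}|^{2-q}$. With $\pi_i=\sum_lt_{il}(P_l)_{ii}$, the left side of (13) is at most $(q-1)\pi_i$, and term $i$ on the right is $(q-p)\pi_i^2$. It follows that

$$\sum_lt_{il}h_{il}=1-\pi_i\ge\frac{1-p}{q-p}\qquad\text{for every }i.\tag{14}$$

We now use the first-order condition. Since $q>1$, the cost is continuously differentiable in all entries of the nonzero rows. There are therefore multipliers $\lambda_l\in\mathbb R^m$ with

$$\langle a_i,\lambda_l\rangle=R_i^{p-1}|u_{il}|^{q-1}\operatorname{sgn}(u_{il}).$$

In particular, $t_{il}=|R_i^{1-p}\langle a_i,\lambda_l\rangle|^{q'}$.

Put $\tilde\alpha=(2d-2)/q'$, so that $\tilde\alpha\ge\alpha$. Let $\tilde h_{il}$ be the leverages of the vectors $t_{jl}^{\tilde\alpha/2}b_j$. Up to signs, which do not affect leverages, these vectors are

$$R_j^{(1-p)(d-1)+1-p/2}\langle a_j,\lambda_l\rangle^{d-1}a_j.$$

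For every $l$, their row space is thus contained in the single space

$$\mathcal W=\Big\{\big(R_j^{(1-p)(d-1)+1-p/2}F(a_j)\big)_{j\le r}:F\text{ a homogeneous polynomial of degree }d\Big\}.$$

Let $\sigma_i$ be the leverages of $\mathcal W$. Then $\tilde h_{il}\le\sigma_i$. By (14) and Lemma 4, applied to each $l$,

$$r\,\frac{1-p}{q-p}\le\sum_{i,l}t_{il}h_{il}\le\sum_{i,l}t_{il}\tilde h_{il}\le\sum_i\sigma_i\le\binom{m+d-1}{d}.\qquad\square$$

### B. Lower Bounds

*Proof of Theorem 3(b):* Let $L=\lceil m/2\rceil$. For each $l\le L$, form a group of $m-L+1$ linearly independent dictionary columns,

$$e_l,\quad e_l+e_{L+1},\quad\dots,\quad e_l+e_m.$$

There are $n=L(m-L+1)=\lfloor(m+1)^2/4\rfloor$ columns in total. Let each row of $X$ in group $l$ be the $l$th unit vector of $\mathbb R^L$, and put $B=AX$.

Consider a small $Y\ne0$ with $AY=0$. For a row $i$ in group $l$, let $y_i$ be entry $l$ of that row of $Y$, and let $w_i$ be the $\ell_q$ norm of its other entries.

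The diagonal entries $(AY)_{ll}=0$ give $\sum_iy_i=0$. Linear independence within each group gives $\sum_iy_i^2\le C_A\sum_iw_i^2$, where $C_A$ depends on $A$. In particular, some $w_i$ is nonzero. Then

$$J(X+Y)=\sum_i\big((1+y_i)^q+w_i^q\big)^{p/q}\ge n+p\sum_iy_i-C\sum_iy_i^2+c\sum_iw_i^q.$$

Because $q<2$, the last term dominates for small $Y$. Hence $J(X+Y)>n=J(X)$. □

*Proof of Theorem 3(c):* We may assume that $m$ is large. Let $\delta>0$ be a small constant. Independent uniform unit vectors in $\mathbb R^m$ satisfy $\mathbb E|\langle a_i,a_j\rangle|^{q'}\le Cm^{-q'/2}$. Draw such vectors, and use Markov's inequality to discard at most half of them. This yields $n\ge c\,\delta m^{q'/2}$ unit vectors with

$$\sum_{j\ne i}|\langle a_i,a_j\rangle|^{q'}\le\delta\qquad\text{for every }i.$$

By Hölder's inequality, every representation $a_i=\sum_{j\ne i}z_ja_j$ has $\|z\|_q\ge\delta^{-1/q'}$.

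Take $B=A$, so that all $\rho_i=1$. Let $w_j$ be the $\ell_q$ norm of the off-diagonal part of row $j$. Let $X$ minimize $J$ over the compact set

$$\{X:AX=A,\ w_j\le1\text{ for all }j\}.$$

Resets preserve this set, so Lemma 2 applies. It gives $|x_{jj}|\le1$, and hence $R_j\le2$. Every index is therefore $\theta$-rigid, with $\theta$ as small as we wish when $\delta$ is small. A second use of Lemma 2 shows that all rows are nonzero and that

$$\sum_jw_j^q\le2^{q-p}\sum_ic_i\le2^{q-p}(q/p)\,\theta n\le n/2.$$

At least $n/2$ rows thus have $w_j<1$. Delete the other rows and their dictionary columns, and subtract their contribution from $B$. None of the added constraints is active on the remaining rows, so these rows form a local minimizer of (1) for the new data. □

*Proof of Theorem 3(d):* For any $n$, choose unit vectors in $\mathbb R^m$ with $\mu=\max_{i\ne j}|\langle a_i,a_j\rangle|<1$. Take $B=A$ and $X=I$.

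Let $Y\ne0$ be small, with $AY=0$, and let $w$ be the sum of the magnitudes of its off-diagonal entries. Taking the inner product of column $i$ of $AY$ with $a_i$ and summing over $i$ gives $\sum_i|y_{ii}|\le\mu w$. In particular, $w>0$.

The row norms of $I+Y$ therefore satisfy $\sum_j(R_j-1)\ge(1-\mu)w$ and $\sum_j|R_j-1|\le2w$. Hence

$$J(I+Y)\ge n+p(1-\mu)w-Cw^2>n.$$

Thus $I$ is a strict local minimizer, and its diversity $n$ is arbitrary. □

## V. Conclusion

For real data and fixed $0<p<1$, the choice $q=2$ made in [1] lies at the edge of the range in which $J^{(p,q)}$ guarantees $O(m)$ nonzero rows for every $L$. For $1\le q<2$, global minimizers have worst-case diversity of exact order $m^\kappa\log m$. Local minimizers can have quadratic diversity with only $\lceil m/2\rceil$ measurement vectors. These are worst-case statements, and they do not rank row norms by their probability of recovering a given sparse source.

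One exponent remains undetermined. For local minimizers with $1<q<4/3$ and $q'$ not an even integer, we have shown only that it lies between $q'/2$ and $\lceil q'/2\rceil$. It would also be of interest to close the logarithmic gap in Theorem 2.

## Appendix: Proof of Lemma 3

We use two standard facts about a standard Gaussian vector $g$.

- *Šidák's inequality* [15]: the probability that $g$ lies in a finite intersection of symmetric slabs is at least the product of the individual probabilities.
- *Gaussian concentration* [16, Theorem 5.6]: if $f$ is 1-Lipschitz, each tail of $f(g)-\mathbb Ef(g)$ at level $u$ has probability at most $e^{-u^2/2}$.

Let the $a_j$ be independent standard Gaussian vectors in $\mathbb R^m$. With probability tending to one, $A$ has rank $m$ and all $|a_j|\le2\sqrt m$. Whenever we condition on some columns, we assume this norm bound for them.

*1) Dual vectors.* Fix a list $\Sigma=(j_1,\dots,j_{n_1})$ of distinct indices, and condition on these columns. Let $F$ be the orthogonal complement of the $a_{j_k}$ with $k\le m/10$. Define the closed symmetric convex set

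$$\mathcal P=\Big\{\lambda\in F:\ |\langle\lambda,a_{j_k}\rangle|\le C_0\sqrt{m\log(20k/m)}\ \text{ for }m/10<k\le n_1\Big\}.$$

By Šidák's inequality, its standard Gaussian measure within $F$ is at least

$$\prod_{k>m/10}\Big(1-2\big(m/(20k)\big)^{C_0^2/8}\Big)\ge e^{-m/1000}$$

when $C_0$ is a large absolute constant.

Apply concentration to the distance from $\mathcal P$ within $F$. The lower tail bound shows that its mean is at most $\sqrt{m/500}$. The upper tail bound then shows that its square is at most $m/8$, except with probability $e^{-cm}$.

The codimension of $F$ is at most $m/10$. Thus, except with probability $Ce^{-cm}$, an independent standard Gaussian $g\in\mathbb R^m$ satisfies

$$\operatorname{dist}(g,\mathcal P)^2\le m/4,\qquad|g|^2\ge3m/4.$$

Let $\pi(g)$ be the point of $\mathcal P$ nearest to $g$. On this event,

$$\langle\pi(g),g\rangle\ge\tfrac12\big(|g|^2-|g-\pi(g)|^2\big)\ge m/4.\tag{15}$$

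The map $\pi$ is odd and 1-Lipschitz. For a fixed $a$ with $|a|\le2\sqrt m$, concentration therefore gives

$$\mathbb P\Big(|\langle\pi(g),a\rangle|>\sqrt{40m\log n}\Big)\le2n^{-5}.\tag{16}$$

*2) Few indices are bad.* Call $i\notin\Sigma$ *bad* if (15) fails for $g=a_i$, or if

$$|\langle\pi(a_i),a_j\rangle|>\sqrt{40m\log n}$$

for some $j\notin\Sigma\cup\{i\}$. In the second case, choose one such $j$ as the *witness* of $i$.

Suppose that there are more than $4n_1$ bad indices. A uniformly random subset of the indices contains a given bad index, but not its witness, with probability at least $1/4$. Hence there is a set $I$ of $n_1$ bad indices that contains none of their witnesses.

Fix $\Sigma$ and $I$, and condition on all columns outside $I$. For $i\in I$, consider the event that (15) fails for $a_i$ or that $i$ has a possible witness outside $I$. These events are independent. By (15) and (16), each has probability at most $Ce^{-cm}+2n^{-4}\le n^{-3}$.

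There are at most $n^{2n_1}$ pairs $(\Sigma,I)$. With probability tending to one, every list $\Sigma$ therefore has at most $4n_1$ bad indices. Fix a matrix $A$ with this property.

*3) Conclusion.* Given an ordering, let $\Sigma$ consist of its first $n_1$ indices. Let $i$ be neither in $\Sigma$ nor bad, which excludes at most $5n_1$ indices. Put $\lambda=\pi(a_i)$.

For $k>n_1$, we have $\log(20k/m)\ge(\epsilon/D)\log n$. Consequently, for all $j_k\ne i$,

$$\langle\lambda,a_{j_k}\rangle=0\quad(k\le m/10),\qquad|\langle\lambda,a_{j_k}\rangle|\le C\sqrt{m\log(20k/m)}\quad(k>m/10),$$

where $C$ depends only on $\epsilon$ and $D$. Taking the inner product of $a_i=\sum_jz_ja_j$ with $\lambda$ and using (15) gives (9). □
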